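# SHARP SMOOTHING ESTIMATES FOR INTEGRAL FUNCTIONALS OF CONTROLLED ORDINARY DIFFERENTIAL EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Introduction.** Consider in $\mathbf R^n$, $n\ge2$, the control system

$$\frac{dy}{dt}(t)=f[y(t),u(t)],\qquad y(s)=x,\tag{0.1}$$

whose solution is denoted by $y^{x,s}(t)$, $s,t\in[0,T]$. Controls belong to the class $\mathscr U_0$ of measurable functions with values in a compact set $\Delta\subset\mathbf R^m$. The function $f$ and all its $x$-derivatives are continuous and bounded on $\mathbf R^n\times\Delta$. Our subject is the functional

$$V(x,s)=\int_s^T\varphi[y^{x,s}(t)]\,dt\tag{0.2}$$

with a measurable integrand $\varphi$.

Dokuchaev [1] proved that $\|V(\cdot,s)\|_{L_2}\le c\|\varphi\|_{L_2}$ and derived from this a maximum principle for measurable costs. The first variation requires one derivative. His estimate provides none, so the derivative is taken from the density of a random initial state, assumed to lie in $W_2^1$. In [1] the integrand may depend on $t$, and then nothing better is possible, since $V(\cdot,0)$ can be any element of $L_2$.

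For integrands independent of $t$, we ask *how much smoothness the control itself can supply*. As in [1], the control is programmed: one function of time must serve all initial points. It must also serve all $\varphi$. We thus look for the best exponents in

$$\|V(\cdot,s)\|_{W_2^\sigma}\le c\|\varphi\|_{L_2},\tag{0.3}$$

$$\|V(\cdot,s)\|_{L_2}\le c\|\varphi\|_{L_p}.\tag{0.4}$$

Let $W_k(x)$ be the span of the values at $x$ of the Lie brackets of length at most $k$ of the fields $f(\cdot,u)$, $u\in\Delta$. The fields themselves have length one, and $W_0=\{0\}$. Put

$$r(x)=\inf\{k:W_k(x)=\mathbf R^n\},\qquad Q(x)=\sum_{k\ge0}\,[n-\dim W_k(x)].$$

We prove that, for $\varphi$ supported near $x$, the thresholds are

$$\sigma=\frac1{2r(x)},\qquad p=\frac{2Q(x)}{Q(x)+1}.\tag{0.5}$$

A dense set of controls achieves every smaller $\sigma$ and every larger $p\le2$, and no control passes either threshold. If $\Delta$ is finite, the thresholds themselves are not attained, so the answer is complete. If $r(x)=\infty$, no control gains anything. For example, for the car $f=(\cos x_3,\sin x_3,u)$, $u=\pm1$, the attainable exponents are exactly $\sigma<1/4$ and $p>8/5$.

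For smooth $u(\cdot)$, (0.2) is a generalized Radon transform. Christ, Nagel, Stein, and Wainger [2] characterized the smooth families of curves that gain some positive number of derivatives. Sharp gains for particular singularities, such as $1/4$ and $1/6$ for one-sided folds and cusps, are surveyed in [3]. Tao and Wright [4] found the Lebesgue exponents of a smooth family up to endpoints. Smooth controls do not suffice for our problem: for $f=u$ they gain at most $1/n$ derivatives, whereas (0.5) gives $1/2$ if $\Delta$ spans $\mathbf R^n$.

The closest results concern irregular paths. For $f=u$ the functional is a convolution, and its optimal smoothing by random paths was studied with the Fourier transform by Catellier and Gubinelli [5] and Galeati and Gubinelli [6]. The exponent $1/2$ in this commutative case is theirs. Catellier and Duboscq [7] treat noncommuting fields, but with uniform ellipticity, Gaussian rough noise, and an integrand fixed in advance. Here the system may be degenerate and have a drift, the control may take only two values, and the estimate is in operator norm.

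We use a control that switches randomly on all time scales. The proof borrows the idea of forward and backward martingales from Lyons and Zheng [8], and the familiar device of bounding operator norms by Schatten norms. Testing on reachable sets, used for the converse, is akin to the use of Carnot–Carathéodory balls in [4]. Part 2 applies the estimates to the control problem of [1]. Below, $\mathbf M$ is expectation, $|E|$ is Lebesgue measure, and $c$ denotes various positive constants.

**1. Smoothing Estimates along Trajectories.** For real $\sigma$ let $H^\sigma=W_2^\sigma(\mathbf R^n)$ and $\mathscr C^\sigma=C([0,T]\to H^\sigma)$. A norm without a subscript is the $L_2$-norm or the corresponding operator norm. Set

$$A_u=f(\cdot,u)\cdot\nabla,\qquad U(s,t)\varphi(x)=\varphi[y^{x,s}(t)],\qquad U(t)=U(0,t),$$

and write $V=L\varphi$ for (0.2). On each $H^\sigma$ the operators $U(s,t)$ are strongly continuous in $s,t$ and bounded uniformly in $s,t,u(\cdot)$. Moreover,

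$$U(s,t)U(t,\tau)=U(s,\tau),\qquad U(s,t)\psi=\psi+\int_s^tU(s,\tau)A_{u(\tau)}\psi\,d\tau,\tag{1.1}$$

where the last equality holds in $H^{\sigma-1}$ for $\psi\in H^\sigma$.

We next define the random control. Take $u_0,\dots,u_{N-1}\in\Delta$, indexed by the group $\mathbf Z_N$, and abbreviate $A_{u_j}$ to $A_j$. Fix $\eta\in(0,1]$. Let $\pi$ be the uniform distribution on $\mathbf Z_N$, and let

$$\eta_k=\eta(k+2)^{-2},\qquad \pi_k=(1-\eta_k)\delta_0+\eta_k\pi,\qquad k=0,1,\dots$$

Let $\zeta_k(t)$ be independent right-continuous processes of the following kind. The value $\zeta_k(0)$ has law $\pi_k$, and it is redrawn independently from $\pi_k$ at the points of a Poisson set $\mathscr T_k\subset[0,T]$ of intensity $2^k$. Since $\sum\eta_k\le\eta$, with probability 1 only finitely many $\zeta_k(t)$ are nonzero for almost every $t$. Put

$$\iota(t)=\sum_{k\ge0}\zeta_k(t)\in\mathbf Z_N,\qquad u(t)=u_{\iota(t)}.\tag{1.2}$$

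For an operator-valued process $S$, write $[S]=(\mathbf M\sup_{t\le T}\|S(t)\|^2)^{1/2}$.

**LEMMA 1.1.** *Let $u(\cdot)$ be the control (1.2). Fix $k$ and condition on all $\zeta_l$, $l\ne k$. Let the linear operators $G(t,z):\mathbf R^d\to H^0$, $z\in\mathbf Z_N$, be Borel in $t$ and nonrandom under this conditioning. Assume that $\|G\|\le1$ and $\sum_z\pi_k(z)G(t,z)=0$. Then each of the processes*

$$S^\pm(t)=\sum_{\tau\in\mathscr T_k,\ \tau\le t}U(\tau)G(\tau,\zeta_k(\tau\pm)),\qquad S^0(t)=2^k\int_0^tU(\tau)G(\tau,\zeta_k(\tau))\,d\tau$$

*satisfies $[S]\le c\,2^{k/2}\sqrt{\log2d}$, where $c$ depends only on $f$ and $T$.*

**LEMMA 1.2.** *For the control (1.2), every nonrandom linear operator $B:\mathbf R^d\to H^1$, every $j\in\mathbf Z_N$, and every $k\ge0$,*

$$\Big[\int_0^tU(\tau)A_jB\,d\tau\Big]\le c(k+2)^2\sqrt{\log2d}\,\Big(2^{k/2}\|B\|+2^{-k/2}\max_i\|A_iB\|\Big).\tag{1.3}$$

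*The norms are those of operators into $H^0$, and $c$ depends only on $f,T,N,\eta$.*

**LEMMA 1.3.** *Let $u(\cdot)\in\mathscr U_0$, $\chi\in C_0^\infty(\mathbf R^n)$, and $S\varphi=L(\chi\varphi)(\cdot,s)$. If $S:H^\gamma\to H^{\gamma+\sigma}$ is bounded for one real $\gamma$, then it is bounded for every real $\gamma$. Uniformity in $s$ is preserved.*

**LEMMA 1.4.** *Let $x_0\in\mathbf R^n$ and $k\ge1$. There are local coordinates $z_1,\dots,z_n$ at $x_0$ and integers $1\le w_1\le\dots\le w_n\le k$ such that*

$$A_{v_1}\cdots A_{v_l}z_i(x_0)=0\qquad(0\le l<w_i,\ \ v_1,\dots,v_l\in\Delta).\tag{1.4}$$

*The sum of the $w_i$ is $Q_k=\sum_{l<k}[n-\dim W_l(x_0)]$, and $w_n=k$ if $k\le r(x_0)$.*

The functions $r(x)$ and $Q(x)$ are upper semicontinuous, so they attain their maxima on compact sets.

**THEOREM 1.1.** *Let $K\subset\mathbf R^n$ be compact, $r=\max_Kr(x)<\infty$, and $Q=\max_KQ(x)$. There is a control in $\mathscr U_0$, taking finitely many values, such that*

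$$\|L\varphi\|_{\mathscr C^\sigma}\le c_\sigma\|\varphi\|_{L_2},\qquad \|L\varphi\|_{\mathscr C^0}\le c_p\|\varphi\|_{L_p}$$

*for all $\sigma<1/(2r)$, all $p\in(2Q/(Q+1),2]$, and all $\varphi$ vanishing outside $K$. Such controls are dense in $\mathscr U_0$ in the metric of $L_1(0,T)$.*

**THEOREM 1.2.** *Let $u(\cdot)\in\mathscr U_0$ be arbitrary, let $s=0$, and let $\varphi$ range over the functions in $L_2$ vanishing outside some fixed neighborhood of $x_0$.*

*a) If (0.3) holds with $\sigma>0$, then $r(x_0)<\infty$ and $\sigma\le1/(2r(x_0))$.*

*b) If (0.4) holds with $1\le p<2$, then $Q(x_0)<\infty$ and $p\ge2Q(x_0)/(Q(x_0)+1)$.*

**THEOREM 1.3.** *If $\Delta$ is finite, the bounds for $\sigma$ and $p$ in Theorem 1.2 are strict.*

Finiteness cannot be omitted here. Let $n=2$, $f=u$, and let $\Delta$ be the unit circle. By van der Corput's lemma, the control $u(t)=(\cos t,\sin t)$ gives (0.3) with $\sigma=1/2$.

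**Proof of Lemma 1.1.** Let $\|\cdot\|_q$ be the Schatten norm with $q=2+\log d$. For operators defined on $\mathbf R^d$ we have $\|X\|\le\|X\|_q\le e\|X\|$. By [9],

$$\|X+Y\|_q^2+\|X-Y\|_q^2\le2\|X\|_q^2+2(q-1)\|Y\|_q^2.$$

If $\mathbf M(Y\mid X)=0$, Jensen's inequality gives $\mathbf M\|X-Y\|_q^2\ge\mathbf M\|X\|_q^2$. Hence martingale differences $X_i$ satisfy

$$\mathbf M\Big\|\sum X_i\Big\|_q^2\le2(q-1)\sum\mathbf M\|X_i\|_q^2.$$

The pairs $(\tau,\zeta_k(\tau))$, $\tau\in\mathscr T_k$, form a Poisson random measure of intensity $2^kdt\otimes\pi_k$. Let $\tilde\nu$ be the compensated measure. Apply the last inequality to simple predictable integrands, pass to the limit, and use Doob's inequality. For bounded predictable $F$ this gives

$$\Big[\int_0^t\!\!\int F(\tau,z)\,\tilde\nu(d\tau,dz)\Big]\le c\,2^{k/2}\sqrt{\log2d}\,\sup\|F\|.\tag{1.5}$$

The process $U(\tau)$ is adapted and strongly continuous. Since $G$ has mean zero, $S^+$ is the integral in (1.5) with $F=U(\tau)G(\tau,z)$. The difference $S^--S^0$ is the same integral with $F=U(\tau)G(\tau,\zeta_k(\tau-))$. It remains to estimate $S^-$.

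We reverse time. The successive values of $\zeta_k$ are independent, identically distributed, and independent of $\mathscr T_k$. Therefore the pairs $(T-\tau,\zeta_k(\tau-))$ form a Poisson measure of the same intensity, independent of $\zeta_k(T)$. The operator $U(T,\tau)$ depends only on the control on $[\tau,T]$, so it is predictable in reversed time. Thus (1.5) applies to

$$R(t)=\sum_{\tau\in\mathscr T_k,\ \tau\ge t}U(T,\tau)G(\tau,\zeta_k(\tau-)).$$

By (1.1), $S^-(t)=U(T)(R(0)-R(t+))$. Since $\|U(T)\|$ has a nonrandom bound, Lemma 1.1 follows.

**Proof of Lemma 1.2.** The expression $U(\tau)A_{\iota(\tau)}B$ is the derivative of $U(\tau)B$. We construct a weight $g$, changing on the time scale $2^{-k}$, such that $gA_\iota$ differs from $A_j$ only by rapidly fluctuating terms of mean zero.

First regard the $\zeta_l$ as independent variables with laws $\pi_l$. The sum $\sum_{l>k}\zeta_l$ has law $\theta\delta_0+(1-\theta)\pi$, where $\theta=\prod_{l>k}(1-\eta_l)\ge1/2$. Put

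$$\beta(i)=\frac1\theta\Big(\mathbf 1_{i=j}-\frac{1-\theta}N\Big),\qquad g=\frac{\beta(\zeta_0+\dots+\zeta_k)}{\pi_k(\zeta_k)}.$$

Then $\sum_i\beta(i)=1$ and $|g|\le c(k+2)^2$. The denominator of $g$ turns the expectation over $\zeta_k$ into a sum over $\mathbf Z_N$. Consequently,

$$\mathbf M(g\mathbf 1_{\iota=i}\mid\zeta_0,\dots,\zeta_{k-1})=\theta\beta(i)+\frac{1-\theta}N=\mathbf 1_{i=j}.$$

Expanding in martingale differences, we obtain the mean-square convergent series

$$g\mathbf 1_{\iota=i}-\mathbf 1_{i=j}=\sum_{l\ge k}b_{il}(\zeta_0,\dots,\zeta_l).$$

Here $|b_{il}|\le c(k+2)^2$, and $b_{il}$ has $\pi_l$-mean zero in its last argument.

Now substitute the processes $\zeta_l(\tau)$. By stationarity the series converges in $L_2$ with respect to probability and time. Therefore

$$\int_0^tUA_jB\,d\tau=\int_0^tg\,UA_\iota B\,d\tau-\sum_i\sum_{l\ge k}\int_0^tb_{il}\,UA_iB\,d\tau.\tag{1.6}$$

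By the estimate of $S^0$ at level $l$, a term of the double sum has $[\cdot]$-norm at most

$$c(k+2)^2\,2^{-l/2}\sqrt{\log2d}\,\|A_iB\|.$$

Summation gives the second term of (1.3).

The function $g(\tau)$ is piecewise constant, and the sets $\mathscr T_l$ are disjoint with probability 1. Using (1.1) and integrating by parts, we find

$$\int_0^tg\,UA_\iota B\,d\tau=g(t)U(t)B-g(0)B-\sum_{l\le k}\ \sum_{\tau\in\mathscr T_l,\ \tau\le t}(g(\tau)-g(\tau-))U(\tau)B.$$

Let $g_l(\tau,z)$ be obtained from $g(\tau)$ by replacing $\zeta_l(\tau)$ with $z$ and subtracting the $\pi_l$-mean in $z$. For $\tau\in\mathscr T_l$,

$$g(\tau)-g(\tau-)=g_l(\tau,\zeta_l(\tau))-g_l(\tau,\zeta_l(\tau-)).$$

Thus the inner sum is $S^+-S^-$ at level $l$, with $G=g_lB$. Its $[\cdot]$-norm is at most $c(k+2)^2\,2^{l/2}\sqrt{\log2d}\,\|B\|$. Summing over $l\le k$ and adding the two boundary terms gives the first term of (1.3). Lemma 1.2 is proved.

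**Proof of Lemma 1.3.** After Fourier transformation, the kernel of $\varphi\mapsto U(s,t)(\chi\varphi)$ is a constant multiple of

$$\int\exp\{\sqrt{-1}\,(\xi'\cdot y^{x,s}(t)-\xi\cdot x)\}\,\chi[y^{x,s}(t)]\,dx.$$

The derivatives of the flow and of its inverse are uniformly bounded. Integration by parts shows that this kernel decreases faster than any power of $|\xi|+|\xi'|$ when $|\xi|/|\xi'|$ is sufficiently large or sufficiently small.

Let $P_i$, $i\ge0$, be the dyadic frequency projections. It follows that, for $|i-l|>c$, the norm $\|P_iSP_l\|$ decreases faster than any power of $2^{-\max(i,l)}$. Hence $S:H^\gamma\to H^{\gamma+\sigma}$ is bounded if and only if

$$\sup_{|i-l|\le c}2^{\sigma l}\|P_iSP_l\|<\infty.$$

This condition does not involve $\gamma$, and all the bounds used are uniform in $s$.

**Proof of Lemma 1.4.** This is the construction of privileged coordinates [10]. We give the argument because $\Delta$ may be infinite and no bracket condition is assumed.

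Fix $l\ge0$. Choose brackets $Y_1,\dots,Y_d$ such that, for each $j\le l$, those of length at most $j$ give a basis of $W_j(x_0)$. Let $\mathscr Y$ be the span of the functionals $\psi\mapsto Y_1^{\alpha_1}\cdots Y_d^{\alpha_d}\psi(x_0)$, $|\alpha|\le l$.

We claim that every product of brackets of total length at most $l$, evaluated at $x_0$, belongs to $\mathscr Y$. Use induction on the number of factors. Interchanging two neighbors produces an extra product with fewer factors and the same total length. Thus the factors may be permuted modulo $\mathscr Y$. The leftmost factor enters only through its value at $x_0$, so it can be replaced by a linear combination of the $Y_i$ of no greater length. Doing this for each factor in turn and then ordering the factors proves the claim.

Complete the $Y_i$ to a frame at $x_0$. The ordered monomials in this frame, evaluated at $x_0$, are linearly independent functionals on polynomials. Hence, for any covector $\xi$ annihilating $W_l(x_0)$, there is a polynomial $z$ with $dz(x_0)=\xi$ on which $\mathscr Y$ vanishes.

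Finally, choose a basis of covectors $\xi_i$ and weights $w_i\le k$ such that, for each $l<k$, the $\xi_i$ with $w_i>l$ form a basis of the annihilator of $W_l(x_0)$. Applying the construction to $\xi_i$ with $l=w_i-1$ proves Lemma 1.4.

**Proof of Theorem 1.1.** At each point of $K$, finitely many brackets realize all the dimensions $\dim W_k$, and they remain independent nearby. By compactness there are values $u_0,\dots,u_{N-1}$ and a bounded open set $D\supset K$ such that the fields $A_j$ alone have $r(x)\le r$ and $Q(x)\le Q$ near $\overline D$. Adding a value does no harm, so $u_0$ may be prescribed. Fix $\chi\in C_0^\infty(D)$ equal to 1 on $K$.

We use three known inequalities:

$$\|\psi\|_{H^{1/r}}\le c\Big(\|\psi\|+\sum_j\|A_j\psi\|\Big),\qquad\psi\in C_0^\infty(D),\tag{1.7}$$

$$\|\chi A_iA_j\psi\|\le c\Big(\|\psi\|_{L_2(D)}+\Big\|\sum_lA_l^2\psi\Big\|_{L_2(D)}\Big),\qquad\psi\in C^\infty(D),\tag{1.8}$$

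$$\|\psi\|_{L_{Q/(Q-1)}}\le c\Big(\|\psi\|_{L_1}+\sum_j\|A_j\psi\|_{L_1}\Big),\qquad\psi\in C_0^\infty(D).\tag{1.9}$$

The first two are due to Rothschild and Stein [11]. The third is the sharp Sobolev inequality of [12].

Let $\Lambda$ be the Friedrichs extension in $L_2(D)$ of $1+\sum A_j^*A_j$, defined on $C_0^\infty(D)$. Let $\Pi_k$ be its spectral projection for $[4^k,4^{k+1})$, $k\ge0$. Functions on $D$ are extended by zero. Use (1.7), apply (1.9) to $\psi^2$, and pass to the form domain of $\Lambda$. For $\phi$ in the range of $\Pi_k$ we get

$$\|\phi\|_{H^{1/r}}\le c\,2^k\|\phi\|,\qquad\|\phi\|_{L_{2Q/(Q-1)}}\le c\,2^{k/2}\|\phi\|.\tag{1.10}$$

The rank $d_k$ of $\Pi_k$ is at most $c\,2^{krn}$. Indeed, otherwise its range would contain a nonzero function orthogonal to all harmonics, on a cube containing $\overline D$ in its interior, with frequency below a large multiple of $2^{kr}$. This would contradict the first inequality in (1.10).

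Interpolation and duality in (1.10) also give

$$\|\Pi_k(\varphi|_D)\|\le c\,2^{kr\sigma}\|\varphi\|_{H^{-\sigma}},\qquad\|\Pi_k(\varphi|_D)\|\le c\,2^{kQ(1/p-1/2)}\|\varphi\|_{L_p}\tag{1.11}$$

for $\varphi\in L_2$, $0\le\sigma\le1/r$, and $2Q/(Q+1)\le p\le2$.

Let $\phi$ be in the range of $\Pi_k$, and put $\psi=\Lambda^{-1}\phi$. By hypoellipticity $\psi\in C^\infty(D)$. Moreover, $\|\psi\|$ and $\|A_j\psi\|_{L_2(D)}$ are at most $2^{-k}\|\phi\|$. Since $A_j^*=-A_j-\operatorname{div}f(\cdot,u_j)$, we can write

$$\chi\phi=\sum_jA_jB_j\phi+R\phi,$$

where

$$B_j\phi=-\chi A_j\psi,\qquad R\phi=\chi\psi+\sum_j\big(A_j\chi-\chi\operatorname{div}f(\cdot,u_j)\big)A_j\psi.$$

The operators $B_j$ map the $d_k$-dimensional range of $\Pi_k$ into $C_0^\infty(D)$. We have $\|B_j\|+\|R\|\le c\,2^{-k}$, and (1.8) gives $\|A_iB_j\|\le c$. For the control (1.2), Lemma 1.2 now yields

$$\Big[\int_0^tU(\tau)\chi\Pi_k\,d\tau\Big]\le c(k+2)^{5/2}\,2^{-k/2}.$$

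Apply Chebyshev's inequality and the Borel–Cantelli lemma, and use $U(s,\tau)=U(s,0)U(\tau)$. For almost every realization of the control there is a finite $c$ such that

$$\sup_s\Big\|\int_s^TU(s,\tau)\chi\Pi_k\,d\tau\Big\|\le c(k+2)^4\,2^{-k/2}\qquad\text{for all }k.\tag{1.12}$$

Fix such a realization. Expand $\varphi|_D=\sum_k\Pi_k(\varphi|_D)$ and combine (1.11) with (1.12). The resulting series converge when $r\sigma<1/2$ and $Q(1/p-1/2)<1/2$, respectively. Thus $\varphi\mapsto L(\chi\varphi)(\cdot,s)$ is bounded from $H^{-\sigma}$ and from $L_p$ into $H^0$, uniformly in $s$. By Lemma 1.3 it is uniformly bounded from $H^0$ into $H^\sigma$. Continuity in $s$ follows by approximating $\varphi$ with smooth functions. The extension to $L_p$ agrees with (0.2), because $U(s,t)$ is uniformly bounded on $L_p$.

To prove density, it is enough to approximate step controls. On each interval of constancy, carry out the construction with $u_0$ equal to the given value. The probability that $u(t)\ne u_0$ is at most $\eta$. For small $\eta$, some realization satisfying (1.12) is therefore as close to $u_0$ in $L_1$ as we wish. By (1.1), the estimates survive concatenation of finitely many controls. Theorem 1.1 is proved.

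**Proof of Theorem 1.2.** Fix $k$ and take the coordinates of Lemma 1.4. Let $E$ be an open set in a sufficiently small fixed neighborhood of $x_0$. Denote by $\lambda(E)$ the supremum of the measures of its sections by lines parallel to the $z_n$-axis. Hölder's inequality on these lines and the embedding $H^\gamma(\mathbf R)\subset L_{2/(1-2\gamma)}(\mathbf R)$ give

$$\|\psi\|_{L_2(E)}\le c\lambda(E)^\gamma\|\psi\|_{H^\gamma},\qquad0<\gamma<1/2.$$

Hence $\|\mathbf 1_E\|_{H^{-\gamma}}\le c\lambda(E)^\gamma|E|^{1/2}$.

Suppose that, for some $h>0$,

$$\|(L\mathbf 1_E)(\cdot,0)\|^2\ge c\,h|E|.\tag{1.13}$$

Then hypothesis b) gives

$$h\le c|E|^{2/p-1},\tag{1.14}$$

and hypothesis a), together with Lemma 1.3, gives

$$h\le c\lambda(E)^{2\gamma}\qquad(0<\gamma\le\sigma,\ \gamma<1/2).\tag{1.15}$$

We construct such sets. For small $h$, let $E(t)$ be the open set of points reachable in time at most $t$, by any control, from the ball $|x-x_0|<h^k$. We have $|E(0)|=ch^{kn}$ and $|E(1)|\le c$. Hence there is an integer $0\le j\le c\log(1/h)$ for which the sets $E'=E(jh)$ and $E=E((j+1)h)$ satisfy $|E|\le2|E'|$.

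A trajectory that is in $E'$ at time $t$ stays in $E$ during $[t,t+h]$. The Jacobians of the flow are bounded above and below. Therefore

$$(U(t)\mathbf 1_E,U(\tau)\mathbf 1_E)_{H^0}\ge c|E'|\qquad(t\le\tau\le t+h).$$

For all other $t,\tau$ this scalar product is nonnegative. Integration in $t$ and $\tau$ proves (1.13).

Iterating (1.1) and using (1.4), we find that $|z_i(y(t))|\le ct^{w_i}$ along every trajectory issuing from $x_0$. By Gronwall's inequality,

$$E\subset\{|z_i|\le c\bar h^{w_i},\ i=1,\dots,n\},\qquad\bar h=h\log(1/h).$$

In case b), letting $h\to0$ in (1.14) gives $Q_k(2/p-1)\le1$. Since $k$ is arbitrary, b) follows.

In case a), Lemma 1.3 and the Sobolev embedding imply (0.4) near $x_0$ with $2/p-1=2\gamma/n$, whenever $0<\gamma\le\sigma$ and $\gamma<n/2$. As $Q_1=n$, every such $\gamma$ is at most $1/2$. Since $n\ge2$, this forces $\sigma\le1/2$. Now take any finite $k\le r(x_0)$ and any $\gamma\in(0,\sigma)$. Then $\lambda(E)\le c\bar h^k$, and (1.15) gives $2k\gamma\le1$. This proves a).

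The same proof applies to the relaxed controls of [1], since averaging the fields over $\Delta$ does not change the spaces $W_k(x)$.

**Proof of Theorem 1.3.** Put $k=r=r(x_0)<\infty$ and $Q=Q(x_0)$. The coordinates of Lemma 1.4 are then privileged. Let $\delta_hz=(h^{w_1}z_1,\dots,h^{w_n}z_n)$. By the theorem on nilpotent approximation [10], each field $h(\delta_h^{-1})_*A_v$ converges locally in $C^1$, as $h\to0$, to a polynomial field $\hat A_v$.

Since $\Delta$ is finite, the set $I=\{t:u(t)=v\}$ has positive measure for some $v$. Let $\Psi_t$ be the flow of $\hat A_v$. For a small fixed $b>0$ and for $\ell\to0$, consider

$$\Gamma'=\bigcup_{0\le t\le b}\Psi_t\{|z|<\ell\},\qquad\Gamma=\bigcup_{0\le t\le2b}\Psi_t\{|z|<2\ell\}.$$

If $\hat A_v(0)=0$, both sets lie between balls of radii $\ell$ and $c\ell$. Otherwise they are tubes of width comparable to $\ell$ about arcs of the curve $\Psi_t(0)$. In either case,

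$$|\Gamma|\le c|\Gamma'|,\qquad|\Gamma|\le c\ell^{n-1}.$$

If $r\ge2$, we also have $\lambda(\Gamma)\le c\ell$. Indeed, the last component of $\hat A_v(0)$ vanishes by (1.4). In the case of tubes, some other coordinate therefore has nonzero derivative along the arc.

Fix $\ell$, and let $t$ be a density point of $I$. By Gronwall's inequality, the rescaled flow of (0.1) on $[t,t+bh]$ converges to $\Psi$ uniformly on $\overline{\Gamma'}$ as $h\to0$. For small $h$ it therefore keeps the points of $\Gamma'$ inside $\Gamma$. For all sufficiently small $h$, this holds on a set of $t$ of measure at least $|I|/2$. The preceding argument now proves (1.13) for $E=\delta_h\Gamma$, with a constant independent of $\ell$.

If (0.4) held with $2/p-1=1/Q$, then (1.14) would give $h\le ch\ell^{(n-1)/Q}$. This is false for small $\ell$.

If (0.3) held with $\sigma=1/(2r)$ and $r\ge2$, then (1.15) would give $h\le c(\ell h^r)^{1/r}$, which is also false. Finally, if $r=1$, then $Q=n$. By Lemma 1.3 and the Sobolev embedding, (0.3) with $\sigma=1/2$ would imply the case of (0.4) just excluded. Theorem 1.3 is proved.

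**2. The Mean Criterion with a Measurable Integrand.** Following [1], let $y(0)=a$ be a random vector, and consider

$$\Phi[u(\cdot)]=\mathbf M\int_0^T\varphi[y(t)]\,dt.\tag{2.1}$$

Controls are now nonrandom, and $\mathbf M$ refers to $a$ alone. Let $K$ and $r$ be as in Theorem 1.1, and let $\varphi\in L_2$ vanish outside $K$. We call the controls of that theorem *smoothing*.

Given $\hat u(\cdot)\in\mathscr U_0$, $\bar t\in(0,T)$, and $\bar u\in\Delta$, let $u_\varepsilon(\cdot)$ equal $\bar u$ on $[\bar t,\bar t+\varepsilon]$ and $\hat u(\cdot)$ elsewhere. A hat or a subscript $\varepsilon$ marks the objects corresponding to these two controls. If $a$ has density $\rho_0$, then $\hat\rho=\hat U(\bar t)^*\rho_0$ is the density of $\hat y(\bar t)$.

**THEOREM 2.1.** *Let $\hat u(\cdot)$ be a smoothing control.*

*a) Suppose that $\mathbf P(|a-x|<\ell)\le c\ell^\alpha$ for all $x$ and $\ell$, where $\alpha>n-1/r$. Then the mean occupation measure $E\mapsto\mathbf M\int_0^T\mathbf 1_E[\hat y(t)]\,dt$ has a square-summable density in the interior of $K$.*

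*b) Suppose that $a$ has density $\rho_0\in H^\gamma$, where $\gamma>1-1/(2r)$. Then, at each Lebesgue point $\bar t$ of $\hat u(\cdot)$ and for each $\bar u\in\Delta$,*

$$\lim_{\varepsilon\to+0}\frac{\Phi[u_\varepsilon(\cdot)]-\Phi[\hat u(\cdot)]}{\varepsilon}=\big\langle(A_{\bar u}-A_{\hat u(\bar t)})\hat V(\cdot,\bar t),\hat\rho\big\rangle,\tag{2.2}$$

*where the brackets denote the pairing of $H^{-\gamma}$ with $H^\gamma$.*

Thus, on a dense set of controls, the criterion is defined even for certain singular initial distributions. Its first variation, computed in [1] for $\rho_0\in H^1$, exists there with less than one derivative of the density. We do not assert that optimal controls are smoothing. For the simplest system, the bound in b) cannot be lowered.

**THEOREM 2.2.** *Let $f(x,u)=u$, let $\Delta$ lie in no affine hyperplane, and let $K$ have interior points. Let $0\le\gamma<1/2$. For every $\hat u(\cdot)\in\mathscr U_0$ and each of its Lebesgue points $\bar t$, there are $\bar u$, $\varphi$, and a density $\rho_0\in H^\gamma$ for which the quotient in (2.2) has no finite limit.*

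**Proof of Theorem 2.1.** a) Choose $0<\sigma<1/(2r)$ with $\alpha>n-2\sigma$. The law $\mu$ of $a$ has finite Riesz energy of order $n-2\sigma$, so $\mu\in H^{-\sigma}$. For smooth $\varphi$ supported in the interior of $K$, Theorem 1.1 gives

$$|\Phi[\hat u(\cdot)]|=\Big|\int\hat V(x,0)\,\mu(dx)\Big|\le c\|\varphi\|\,\|\mu\|_{H^{-\sigma}}.$$

The assertion follows by duality.

b) Choose $0\le\sigma<1/(2r)$ with $1-\sigma\le\gamma$. Then $\hat V\in\mathscr C^\sigma$ and $\hat\rho\in H^\gamma\subset H^{1-\sigma}$. The two controls agree before $\bar t$, so the quotient in (2.2) equals $\langle\omega_\varepsilon,\hat\rho\rangle$, where $\omega_\varepsilon=\varepsilon^{-1}(V_\varepsilon-\hat V)(\cdot,\bar t)$. They also agree after $\bar t+\varepsilon$, and (1.1) gives

$$\omega_\varepsilon=\frac1\varepsilon\int_{\bar t}^{\bar t+\varepsilon}\Big\{\big(U_\varepsilon(\bar t,t)-\hat U(\bar t,t)\big)\varphi+\big(U_\varepsilon(\bar t,t)A_{\bar u}-\hat U(\bar t,t)A_{\hat u(t)}\big)\hat V(\cdot,\bar t+\varepsilon)\Big\}\,dt.$$

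The contribution of the first term tends to zero in $H^0$ by strong continuity. The operators $A_u:H^\sigma\to H^{\sigma-1}$ are uniformly bounded and strongly continuous in $u$. Since $\hat V\in\mathscr C^\sigma$ and $\bar t$ is a Lebesgue point,

$$\omega_\varepsilon\to(A_{\bar u}-A_{\hat u(\bar t)})\hat V(\cdot,\bar t)\quad\text{in }H^{\sigma-1}.\tag{2.3}$$

This proves (2.2).

**Proof of Theorem 2.2.** Suppose that a finite limit always exists, and fix $\varphi$ and $\bar u$. Relation (2.3) with $\sigma=0$ holds for every control, and the $\omega_\varepsilon$ are supported in a fixed ball.

The function $\hat\rho$ is a translate of $\rho_0$, so it is an arbitrary probability density in $H^\gamma$. Taking positive and negative parts shows that the span of these densities contains every compactly supported element of $H^\gamma$. By the uniform boundedness principle, the limit in (2.3) belongs to $H^{-\gamma}$.

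The vectors $\bar u-\hat u(\bar t)$ span $\mathbf R^n$. Hence $\hat V(\cdot,\bar t)\in H^{1-\gamma}$ for every $\varphi\in L_2$ vanishing outside $K$. The closed graph theorem gives (0.3) with $s=\bar t$ and $\sigma=1-\gamma>1/2$. This contradicts Theorem 1.2 on the interval $[\bar t,T]$, and Theorem 2.2 is proved.

One question is left open: for which infinite sets $\Delta$ the thresholds (0.5) are themselves attained.

## LITERATURE CITED

1. N. G. Dokuchaev, "Integral estimates for ordinary differential equations and their application to nonsmooth optimal-control problems," Differential Equations, 27 (1991); posted on arXiv in October 2010.
2. M. Christ, A. Nagel, E. M. Stein, and S. Wainger, Ann. of Math., 150, 489–577 (1999).
3. A. Greenleaf and A. Seeger, Publ. Mat., Extra Vol., 93–141 (2002).
4. T. Tao and J. Wright, J. Amer. Math. Soc., 16, 605–638 (2003).
5. R. Catellier and M. Gubinelli, Stochastic Process. Appl., 126, 2323–2366 (2016).
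6. L. Galeati and M. Gubinelli, "Prevalence of ρ-irregularity and related properties," arXiv:2004.00872.
7. R. Catellier and R. Duboscq, "Regularization by noise for rough differential equations driven by Gaussian rough paths," arXiv:2207.04251.
8. T. J. Lyons and W. Zheng, Astérisque, 157–158, 249–271 (1988).
9. K. Ball, E. A. Carlen, and E. H. Lieb, Invent. Math., 115, 463–482 (1994).
10. A. Bellaïche, "The tangent space in sub-Riemannian geometry," in: Sub-Riemannian Geometry, Progr. Math., 144, Basel (1996), pp. 1–78.
11. L. P. Rothschild and E. M. Stein, Acta Math., 137, 247–320 (1976).
12. P.-L. Yung, "A sharp subelliptic Sobolev embedding theorem with weights," Bull. London Math. Soc., 47, 396–406 (2015).
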